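# Minimax estimation of the Madogram with unflagged missing data and clustered outliers

Claude

*Autonomous unpublished manuscript*

## Résumé (Français)

Nous étudions l'estimation du λ-FMadogramme d'une copule de valeurs extrêmes bivariée à partir de $T$ observations indépendantes. Une fraction inconnue d'entre elles, majorée par une constante $<1$, suit un mélange de $k$ lois produits.

Si cette contamination préserve les marges, supposées inconnues, la vitesse minimax est $T^{-1/4}$ pour $k=1$ et $T^{-1/6+o(1)}$ pour tout $k\ge2$ fixé. Si les lois produits sont arbitraires et les marges saines connues, elle vaut $T^{-1/6+o(1)}$ pour $k=1$ et $T^{-1/8+o(1)}$ pour tout $k\ge3$ fixé. Dans ce second modèle, la consistance uniforme est perdue pour $k=(\log T)^{1+o(1)}$.

## Abstract (English)

We study estimation of the λ-FMadogram of a bivariate extreme value copula from $T$ independent observations. An unknown fraction of them, bounded away from one, is corrupted and follows a mixture of $k$ product laws. Two models are considered.

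In the first, the margins are unknown and the corruption preserves them, as with an idealized hot deck imputation whose flags have been lost. The minimax rate is $T^{-1/4}$ for $k=1$ and $T^{-1/6+o(1)}$ for every fixed $k\ge2$.

In the second, the product laws are arbitrary and the sane margins are known. The rate is $T^{-1/6+o(1)}$ for $k=1$ and $T^{-1/8+o(1)}$ for every fixed $k\ge3$. In this model, uniformly consistent estimation is possible if $k=o(\log T)$ and impossible if $k\ge C\log T(\log\log T)^2$.

# Introduction

## Context

The λ-FMadogram of [Naveau et al., 2009] summarizes the dependence between two maxima. [Boulin, 2021] estimates it from imperfect samples in two ways.

The first concerns entries missing completely at random. A hybrid estimator then converges at rate $T^{-1/2}$, a result extended to higher dimension in [Boulin et al., 2022]. This estimator needs to know which entries are missing.

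The second concerns outliers. A Median-of-meaNs estimator on $K$ blocks has an error bound of order $\sqrt{K/T}$. A sane majority of blocks is guaranteed by taking $K$ larger than twice the number of outliers, so this bound cannot vanish for a fixed fraction of outliers. Other robust methods for copulas include the local divergence estimator of [Escobar-Bach et al., 2018] and the parametric procedure of [Alquier et al., 2020]. The error bound of the latter also contains a term proportional to the contamination level.

The two settings meet when the gaps of a record have been filled and the flags are lost, since the filled entries then act as outliers. Such outliers have a structure: they follow a mixture of a few product laws. The same holds for the Huber outliers simulated in [Boulin, 2021], which are uniform on a rectangle, and for point masses.

We ask how far the two results above can be pushed for this kind of contamination. Max-stability turns out to allow consistent estimation even when most of the sample is corrupted. The rate $T^{-1/2}$ is lost, however, and we determine the exponents that replace it.

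Mixtures with a product component have been studied before. [Slawski et al., 2019] use one for mismatched records in linear regression. [Lopez et al., 2026] estimate the weight of an unknown product component when the other component is known. Here both components are nonparametric and unknown, and we know of no earlier minimax result for this problem.

Several ideas are borrowed:

- the link between mixtures of products and matrix rank [Kasahara and Shimotsu, 2014];
- robustness through minimum distance estimation [Donoho and Liu, 1988];
- slow rates obtained by cancelling successive terms of an expansion, as for finite mixtures [Chen, 1995], [Heinrich and Kahn, 2018];
- weighting the empirical copula near the boundary [Berghaus et al., 2017];
- low rank approximation of analytic kernels by piecewise polynomials [Hackbusch, 2015].

## Definitions and Notation

Let $\mathcal A$ be the set of Pickands dependence functions, that is, of convex $A$ on $[0,1]$ with $\lambda\vee(1-\lambda)\le A(\lambda)\le1$. For $A\in\mathcal A$ and $s,t>0$, set
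$$R(s,t)=(s+t)\Big\{1-A\Big(\frac t{s+t}\Big)\Big\},\qquad C_A(e^{-s},e^{-t})=e^{-s-t+R(s,t)} .$$
Then $C_A$ is the extreme value copula of $A$. We also use
$$K_A(x,y)=C_A(1-x,1-y)-(1-x)(1-y).$$
If $(X,Y)$ has copula $C_A$ and continuous margins $F,G$, then
$$\mathbb P\{1-F(X)\le x,\ 1-G(Y)\le y\}=xy+K_A(x,y).$$
By Proposition A.1 of [Boulin, 2021], the λ-FMadogram is
$$\nu(\lambda)=\frac12\mathbb E\big|F(X)^\lambda-G(Y)^{1-\lambda}\big|=\frac{A(\lambda)}{A(\lambda)+\lambda(1-\lambda)}-\frac12\Big(\frac1{1+\lambda}+\frac1{2-\lambda}\Big).\tag{1}$$
Its derivative with respect to $A(\lambda)$ lies between $\lambda(1-\lambda)/2$ and $1$. For fixed $\lambda\in(0,1)$, errors on $\nu(\lambda)$ and on $A(\lambda)$ are therefore comparable.

We write $(a\otimes b)(s,t)=a(s)b(t)$. A function of two variables has *rank at most $m$* if it is a sum of $m$ such products, with no regularity required. We fix $\lambda\in(0,1)$ and $p_0\in(0,1)$. The letters $c,C$ denote positive constants that may depend on $\lambda$ and $p_0$, but not on $T$, on $k$ or on the law of the data. Statements are for $T$ large enough.

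Chapter 1 defines the models and the estimator and states the results. Chapter 2 contains the proofs. Appendix A collects elementary properties of $R$ and $K_A$.

# Chapter 1. Estimation of the Madogram under contamination of low rank

## 1.1 Definition of the models and of the estimator

**Assumption A.** The sane law is $H=C_A(F,G)$, with $A\in\mathcal A$ and $F,G$ continuous.

No differentiability of $A$ is needed.

**Assumption B.** The observations $(X_n,Y_n)_{n\le T}$ are i.i.d. with law $pH+(1-p)Q$. The weight $p\in[p_0,1]$ is unknown, and $Q$ is an unknown mixture of at most $k$ product probability measures, called *clusters*.

**Definition 1.** Under Assumptions A and B, we consider three models.

- $\mathcal I_k$ (*imputation*): $F,G$ are unknown, and $Q$ has margins $F,G$.
- $\mathcal O_k$ (*outliers*): $F,G$ are known, and the clusters are arbitrary.
- $\mathcal M$ (*masked missingness*): $F,G$ are known, and one observes copies of
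$$\big(IX+(1-I)X^\circ,\ JY+(1-J)Y^\circ\big).$$
Here $(X,Y)\sim H$, the indicators $(I,J)$, and the fill-in values $X^\circ$ and $Y^\circ$ are mutually independent. The laws of $(I,J)$, $X^\circ$ and $Y^\circ$ are unknown, and $p=\mathbb P(I=J=1)\ge p_0$.

Model $\mathcal M$ is the missing mechanism of [Boulin, 2021] with hidden indicators. It satisfies $\mathcal O_1\subset\mathcal M\subset\mathcal O_2$.

Model $\mathcal I_k$ contains the idealized hot deck with $k$ classes (see [Andridge and Little, 2010]). There, a value of $Y$ missing completely at random is replaced by an independent draw from the law of $Y$ given the class of $X$.

For a model $\mathcal P$, the minimax risk is
$$\mathfrak R_T(\mathcal P)=\inf_{\hat\nu}\sup_{\mathcal P}\mathbb E|\hat\nu-\nu(\lambda)|.$$

In $\mathcal I_k$, let $U_n=T^{-1}\#\{l:X_l\ge X_n\}$. In the other models, let $U_n=1-F(X_n)$. Define $V_n$ likewise from the $Y_n$, and set
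$$N_{ij}=T^{-1}\#\{n:U_n\le i/T,\ V_n\le j/T\},\qquad1\le i,j\le T.$$
Each model comes with a set $\mathcal L$ of matrices, an exponent $\beta$, and an integer $m$. The integer $m$ bounds the rank of the difference of two elements of $\mathcal L$.

| Model | $\mathcal L$ | $\beta$ | $m$ |
|---|---|---|---|
| $\mathcal I_1$ | the single matrix $(ij/T^2)$ | $0$ | $0$ |
| $\mathcal M,\ \mathcal O_1$ | $N_{iT}N_{Tj}+\vartheta\,(N_{iT}-\frac iT)(N_{Tj}-\frac jT)$, $\vartheta\in\mathbb R$ | $0$ | $1$ |
| $\mathcal I_k,\ k\ge2$ | matrices of rank $\le k+1$ | $1/2$ | $2k+2$ |
| $\mathcal O_k,\ k\ge2$ | matrices of rank $\le k+1$ | $0$ | $2k+2$ |

**Definition 2.** Let $(\hat p,\hat A)$ minimize, over $[p_0,1]\times\mathcal A$, the criterion
$$D_T(p,A)=\inf_{L\in\mathcal L}\ \max_{i,j}\Big(\frac{i\wedge j}T\Big)^{-\beta}\Big|N_{ij}-pK_A\Big(\frac iT,\frac jT\Big)-L_{ij}\Big|.$$
The estimator $\hat\nu_T$ is obtained by plugging $\hat A$ into (1).

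A minimizer exists by continuity and compactness. It is measurable because $N$ takes finitely many values. In $\mathcal I_k$ it depends only on the ranks.

## 1.2 Minimax rates with unflagged missing data

**Theorem 1 (Unflagged missing data).**

1. $cT^{-1/4}\le\mathfrak R_T(\mathcal I_1)\le CT^{-1/4}$.
2. If $2\le k=o(\sqrt{\log T})$, then $cT^{-1/6}\le\mathfrak R_T(\mathcal I_k)\le T^{-1/6+o(1)}$.
3. $cT^{-1/6}\le\mathfrak R_T(\mathcal M)\le T^{-1/6+o(1)}$.

*The upper bounds are attained by $\hat\nu_T$. The lower bounds hold even if $F,G$ are known.*

The rate $T^{-1/2}$ of the hybrid estimator thus cannot be kept uniformly once the indicators are hidden.

## 1.3 Minimax rates with outliers

**Theorem 2 (Clustered outliers, known sane margins).**

1. $cT^{-1/6}\le\mathfrak R_T(\mathcal O_1)\le T^{-1/6+o(1)}$.
2. If $3\le k=o(\sqrt{\log T})$, then $cT^{-1/8}\le\mathfrak R_T(\mathcal O_k)\le T^{-1/8+o(1)}$.

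*The upper bounds are attained by $\hat\nu_T$.*

**Remark 1.** The exponents stop deteriorating as $k$ grows, for the following reason. The sane part of the data carries $p(e^R-1)$, and the first term $pR$ does not separate $p$ from $R$. When $R\approx\delta\sqrt{st}$, every power of $R$ is nearly a product, so clusters can cancel the terms of orders $\delta^2$, $\delta^3$, and so on. But the constraint $R\le s\wedge t$ forces $R$ to leave the product form near the axes. This leaves a trace of order about $\delta^4$ that no fixed number of clusters can erase.

These slow rates occur only near independence.

**Proposition 1 (Away from independence).** *Fix $k$ and $\delta_0>0$. In each of $\mathcal I_k$, $\mathcal O_k$ and $\mathcal M$, we have $\mathbb E|\hat\nu_T(\lambda)-\nu(\lambda)|\le T^{-1/2+o(1)}$ uniformly over the laws with $A(1/2)\le1-\delta_0$.*

**Remark 2.** Known margins can be replaced by estimates, for instance from clean univariate records of length at least $T$. The upper bounds for $\mathcal O_k$ and $\mathcal M$ remain true for any nondecreasing $[0,1]$-valued $\hat F,\hat G$ such that $\|\hat F-F\|_\infty+\|\hat G-G\|_\infty\le\log T/\sqrt T$ with probability at least $1-C/T$.

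## 1.4 How many clusters can be tolerated

**Theorem 3 (Breakdown).**

1. If $k=o(\log T)$, then $\mathfrak R_T(\mathcal O_k)\to0$ and $\mathfrak R_T(\mathcal I_k)\to0$.
2. If $k\ge C\log T\,(\log\log T)^2$, then $\mathfrak R_T(\mathcal O_k)\ge c$.

The first statement holds for $p_0$ arbitrarily small, and the second for $p_0$ arbitrarily close to one. In $\mathcal O_k$, breakdown is therefore governed by the number of clusters, whatever fixed bound is placed on the fraction of outliers.

# Chapter 2. Proofs

## 2.1 Reduction to a deterministic problem

For two pairs $(p,A)$ and $(p',A')$ in $[p_0,1]\times\mathcal A$, with associated functions $R$ and $R'$, put
$$\Delta=p(e^R-1)-p'(e^{R'}-1)=\sum_{j\ge1}\frac{\Delta_j}{j!},\qquad\Delta_j=pR^j-p'R'^j .$$
The function $\Delta_j$ is homogeneous of degree $j$, and $|\Delta_j|\le(s\wedge t)^j$. We consider the condition
$$|\Delta-L|\le\eta\,(s\wedge t)^\beta\ \text{ on }(0,1]^2,\quad\text{for some $L$ of rank at most $m$.}\tag{2.1}$$

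**Lemma 1.** *Let $(p,A)$ be the true parameter and $(p',A')=(\hat p,\hat A)$. With probability at least $1-C/T$, condition (2.1) holds with $\eta=C(\log T)^2/\sqrt T$. In $\mathcal I_1$, it also holds almost surely with a random $\eta$ such that $\mathbb E\eta\le C/\sqrt T$.*

**Proof** We first bound $D_T(p,A)$ in each model.

*Known margins.* By Hoeffding's inequality, $\max_{i,j}|N_{ij}-\mathbb EN_{ij}|\le\eta_0:=2\sqrt{\log T/T}$ with probability at least $1-C/T$. The matrix $\mathbb EN_{ij}-pK_A(i/T,j/T)$ has rank at most $k+1$. This settles $\mathcal O_k$ for $k\ge2$.

In $\mathcal M$, write $p_X=\mathbb EI$, $p_Y=\mathbb EJ$, $f_i=\mathbb EN_{iT}-i/T$ and $g_j=\mathbb EN_{Tj}-j/T$. Conditioning on $(I,J)$ gives
$$\mathbb EN_{ij}=pK_A(i/T,j/T)+\mathbb EN_{iT}\,\mathbb EN_{Tj}+\vartheta f_ig_j,\qquad\vartheta=\frac{\operatorname{cov}(I,J)}{(1-p_X)(1-p_Y)},$$
with $\vartheta=0$ if the denominator vanishes. We have $|f_i|\le1-p_X$, $|g_j|\le1-p_Y$ and $|\operatorname{cov}(I,J)|\le(1-p_X)\wedge(1-p_Y)$. Hence $|\vartheta f_i|\le1$ and $|\vartheta g_j|\le1$.

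If $|\vartheta|\le1/\eta_0$, replacing $f_i,g_j$ by their empirical versions changes $\vartheta f_ig_j$ by at most $3\eta_0$. Otherwise $|\vartheta f_ig_j|\le\eta_0$, and we use the element of $\mathcal L$ with coefficient zero. In both cases $D_T(p,A)\le C\eta_0$.

For Remark 2, we use the inequality of [Kiefer, 1961]: the supremum distance between a bivariate empirical distribution function and its mean exceeds $u/\sqrt T$ with probability at most $Ce^{-cu^2}$. Each $N_{ij}$ is the empirical mass of a quadrant whose sides have $F$-mass and $G$-mass within $\log T/\sqrt T$ of $i/T$ and $j/T$. Since $K_A$ is Lipschitz, the argument above applies with $\eta_0=C\log T/\sqrt T$.

*Ranks.* In $\mathcal I_k$, the variables $\xi_n=1-F(X_n)$ and $\zeta_n=1-G(Y_n)$ are uniform. Their joint distribution function is $S=pK_A+L^\circ$, where $L^\circ$ has rank at most $k+1$ and equals $xy$ if $k=1$. Let $S_T$ be its empirical version. In terms of order statistics, $N_{ij}=S_T(\xi_{(i)},\zeta_{(j)})$ almost surely.

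For $k=1$, we have $|\xi_{(i)}-i/T|\le\|S_T-S\|_\infty$, and likewise for $\zeta_{(j)}$. Hence $D_T(p,A)\le3\|S_T-S\|_\infty$, and Kiefer's inequality gives both the probability bound and the expectation bound.

For $k\ge2$, apply Bernstein's inequality at the grid points, where the variance of each indicator is at most $x\wedge y$. Extend to $[0,1]^2$ by monotonicity. With probability at least $1-C/T$,
$$|S_T-S|(x,y)\le\epsilon_T\sqrt{x\wedge y+1/T}\quad\text{for all }x,y,\qquad\epsilon_T=C\log T/\sqrt T.$$
Taking $(x,y)=(\xi_{(i)},1)$ gives $|\sqrt{\xi_{(i)}}-\sqrt{i/T}|\le\epsilon_T$, and likewise for $\zeta_{(j)}$.

Let $w=\sqrt{(i\wedge j)/T}$. On the rectangle spanned by $(\xi_{(i)},\zeta_{(j)})$ and $(i/T,j/T)$, we thus have $\sqrt{x\wedge y}\le Cw\log T$. By Lemma A.1, the derivatives of $K_A$ with respect to $\sqrt x$ and $\sqrt y$ are bounded by $3\sqrt{x\wedge y}$. Therefore
$$|N_{ij}-pK_A(i/T,j/T)-L^\circ(\xi_{(i)},\zeta_{(j)})|\le Cw\,\epsilon_T\log T,$$
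and $D_T(p,A)\le C\epsilon_T\log T$.

*From the grid to (2.1).* Since $D_T(\hat p,\hat A)\le D_T(p,A)$, there is a matrix $L$ of rank at most $m$ such that, on the grid,
$$|pK_A-\hat pK_{\hat A}-L|\le\{2D_T(p,A)+T^{-1/2}\}(x\wedge y)^\beta.$$
Set $L(x,y)=L_{\lceil Tx\rceil,\lceil Ty\rceil}$ if $x\wedge y\ge1/T$, and $L(x,y)=0$ otherwise. This does not increase the rank. Each $K_A$ is 1-Lipschitz in each variable and lies between $0$ and $x\wedge y$. So the inequality extends to $(0,1]^2$, up to a constant factor. Substituting $x=1-e^{-s}$, $y=1-e^{-t}$ and multiplying by $e^{s+t}$ gives (2.1). □

## 2.2 Homogeneous functions are far from low rank

In logarithmic coordinates, a normalized homogeneous function depends only on $x-y$. The next lemma bounds its distance to functions of low rank, whatever its regularity.

**Lemma 2.** *Let $\kappa,\gamma>0$ and $\omega,\omega'\ge0$. There is a constant $C_*$, depending only on these numbers, with the following property. Let $\varphi\not\equiv0$ be continuous on $\mathbb R$ with $|\varphi(z)|\le e^{-\kappa|z|}$, and let $\Lambda=\log(1/\|\varphi\|_\infty)$. If $L$ has rank at most $m$, where $m\ge1$, and*
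$$|\varphi(x-y)-L(x,y)|\le\eta\,e^{\omega|x-y|+\omega'(x\wedge y)}\quad\text{for all }x,y\ge0,$$
*then*
$$\log(1/\eta)\le(1+\omega/\kappa+\gamma)\Lambda+C_*m\sqrt{1+\Lambda}.$$

**Proof** Choose $\theta\in(0,\kappa)$ with $(\omega+\theta)/(\kappa-\theta)\le\omega/\kappa+\gamma$. Put $b=1+\Lambda$ and $g(z)=\theta\sqrt{z^2+b^2}$, and let $z_0$ maximize $|\varphi|e^g$. Since $\theta b\le g(z)\le\theta b+\theta|z|$,
$$|\varphi(z_0)|\ge e^{-\Lambda-\theta|z_0|},\qquad\text{and hence}\qquad|z_0|\le\Lambda/(\kappa-\theta).$$
The function $B(u)=g(z_0+u)-g(z_0)-g'(z_0)u$ is convex, with $B(0)=B'(0)=0$. On $|u|\le\sqrt b$, its second derivative is at least a constant times $1/b$. So there is $h=O(\sqrt b)$ such that $B(nh)\ge2|n|$ for all $n\in\mathbb Z$. By the choice of $z_0$,
$$|\varphi(z_0+nh)|\,e^{g'(z_0)nh}\le|\varphi(z_0)|\,e^{-2|n|}.$$

For $0\le i,j\le m$, let $x_i=(z_0\vee0)+ih$ and $y_j=((-z_0)\vee0)+jh$. The matrix
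$$M_{ij}=\varphi(x_i-y_j)\,e^{g'(z_0)(i-j)h}/\varphi(z_0)$$
has unit diagonal, and its off-diagonal absolute row sums are at most $2/(e^2-1)<1/2$. The matrix built in the same way from $L(x_i,y_j)$ is singular, so it is not diagonally dominant. Some row of the difference of the two matrices therefore has $\ell^1$ norm at least $1/2$. Since $|g'|\le\theta$ and $x_i\wedge y_j\le mh$,
$$\tfrac12\le(m+1)\,\eta\,\exp\{\Lambda+(\omega+\theta)|z_0|+(\omega+\omega'+\theta)mh\}.$$
Taking logarithms gives the result. □

Define $\varphi_j$ by $\varphi_j(x-y)=(st)^{-j/2}\Delta_j(s,t)$, where $s=e^{-x}$ and $t=e^{-y}$. Let $\varepsilon_j=\|\varphi_j\|_\infty$. Then $|\varphi_j(z)|\le e^{-j|z|/2}$, and $|\Delta_j|\le\varepsilon_j$ on $(0,1]^2$.

**Lemma 3.** *Assume (2.1) with $\eta\le1$ and $m\ge1$. For integers $n\ge j\ge1$, there is $L_j$ of rank at most $nm$ such that*
$$|\varphi_j(x-y)-L_j(x,y)|\le C_n\,\eta^{1-j/(n+1)}\,e^{(j/2-\beta)|x-y|+(j-\beta)(x\wedge y)},\qquad x,y\ge0.\tag{2.2}$$
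*Consequently, for fixed $j$ and uniformly in the two pairs, as $\eta\to0$:*

- *$\varepsilon_j\le\eta^{j/(2j-2\beta)-o(1)}$ if $m=o(\sqrt{\log(1/\eta)})$;*
- *$\varepsilon_j\to0$ if $m=o(\log(1/\eta))$.*

**Proof** A Vandermonde system provides $c_1,\dots,c_n$ with $\sum_lc_l(l/n)^i=j!\,\mathbb 1_{\{i=j\}}$ for $1\le i\le n$. By homogeneity, for $r,s,t\in(0,1]$,
$$\sum_lc_l\,\Delta(rls/n,\ rlt/n)=r^j\Delta_j(s,t)+O_n\big(r^{n+1}(s\wedge t)\big).$$
By (2.1), the left side is within $O_n(\eta(s\wedge t)^\beta)$ of a function of rank at most $nm$. Take $r=\eta^{1/(n+1)}$ and divide by $r^j(st)^{j/2}$. This gives (2.2).

Now apply Lemma 2 with $\kappa=j/2$, $\omega=j/2-\beta$ and $n$ large. For every $\gamma>0$, with $\Lambda_j=\log(1/\varepsilon_j)$,
$$(1-\gamma)\log(1/\eta)\le(2-2\beta/j+\gamma)\Lambda_j+C_{j,\gamma}\,m\sqrt{1+\Lambda_j}.$$
Both consequences follow. □

## 2.3 Proofs of the upper bounds

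The event on which Lemma 1 fails contributes at most $C/T$ to the risk. It thus suffices to bound $|R-R'|$ under (2.1). For $a,a'\ge0$, we have the identity
$$(pa+p'a')(a-a')=2(pa^2-p'a'^2)-(a+a')(pa-p'a').\tag{2.3}$$
Its left side is at least $p_0(a-a')^2$ in absolute value.

**Proof of the upper bound for $\mathcal I_1$** Here $L=0$. Take $s+t=1/2$, $a=e^{R(s,t)}-1$ and $a'=e^{R'(s,t)}-1$, so that $a,a'\le1$. Then
$$pa-p'a'=\Delta(s,t),\qquad pa^2-p'a'^2=\Delta(2s,2t)-2\Delta(s,t).$$
By (2.3), $p_0(R-R')^2\le p_0(a-a')^2\le8\eta$. Finally, $\mathbb E\sqrt\eta\le CT^{-1/4}$. □

**Proof of the upper bounds for $k\ge2$ and of Theorem 3.1** Apply (2.3) with $a=R$ and $a'=R'$. On $(0,1]^2$, this gives
$$p_0(R-R')^2\le2\varepsilon_1+2\varepsilon_2.$$
Suppose $k=o(\sqrt{\log T})$. By Lemma 3, the right side is at most $\eta^{2/3-o(1)}$ if $\beta=1/2$, and at most $\eta^{1/2-o(1)}$ if $\beta=0$. Since $\eta=T^{-1/2+o(1)}$, we obtain the exponents $1/6$ and $1/8$. If only $k=o(\log T)$, the right side still tends to zero. □

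The upper bounds for $\mathcal M$ and $\mathcal O_1$ follow from the next lemma.

**Lemma 4.** *If (2.1) holds with $m=1$ and $\beta=0$, then $\sup_{(0,1]^2}|R-R'|\le\eta^{1/3-o(1)}$, uniformly in the two pairs as $\eta\to0$.*

**Proof** Suppose not. Then, for some $\gamma\in(0,1/3)$, the supremum exceeds $\eta^{1/3-\gamma}$ along a sequence with $\eta\to0$. We pass to subsequences freely. Put $q=|p-p'|$ and $\delta=R(1,1)$. Lemma 3 gives $\varepsilon_1\le\eta^{1/2-o(1)}$, and
$$p'(R'-R)=(p-p')R-\Delta_1.\tag{2.4}$$
Hence $q\delta\ge c\,\eta^{1/3-\gamma}$.

*Step 1: choice of a window.* For $n\in\mathbb Z$, let
$$\sigma(n)=\log_2\frac{R(1,2^{n+1})}{R(1,2^n)}\in[0,1].$$
Fix a small $\theta\in(0,1/2)$. Call $n$ *good* if the four numbers $\sigma(n-2),\dots,\sigma(n+1)$ are neither all smaller than $\theta$ nor all larger than $1-\theta$.

If $0$ is good, take $n=0$. Otherwise, after exchanging $s$ and $t$ if necessary, its four numbers are all smaller than $\theta$. Decrease $n$ from $0$ until $\sigma(n-2)\ge\theta$ for the first time. This must happen because $R(1,t)\le t$, and the resulting $n$ is good.

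In both cases, $\rho:=R(1,2^n)$ satisfies $\rho\ge\delta2^{n\theta}\ge\delta\rho^\theta$. Thus $q\rho\ge(q\delta)^{1/(1-\theta)}$. For $\theta$ small enough in terms of $\gamma$, we obtain
$$q\rho\ge\eta^{1/3-\gamma/2},\qquad\text{and in particular}\qquad\varepsilon_1=o(q\rho).$$

Let $W$ and $M_l$ be the $3\times3$ matrices of values of $R/\rho$ and $\Delta_l/l!$ at the points $(2^{-i},2^{n-j})$, $0\le i,j\le2$. The entries of $W$ lie in $[1/4,1]$, so we may assume $W\to W_\infty$. Set
$$\mu_1=\max_{i,j}|(M_1)_{ij}|,\qquad\mu_l=q\rho^l\quad(l\ge2),\qquad\mu=\mu_1+\mu_2.$$
By (2.4), on the window,
$$\Delta_l=p\{1-(p/p')^{l-1}\}R^l+O(\rho^{l-1}\varepsilon_1),\qquad l=2,3,4.$$
So $M_l/\mu_l$ converges to a nonzero multiple of the entrywise power $W_\infty^{(l)}$. Equation (2.4) also gives $|R-R'|\le Cq\rho$ on the window. Hence $|\Delta_l|\le Cl\mu_2$ there for every $l\ge2$, and $\sum_l\|M_l\|=O(\mu)$. We record that
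$$\eta^{1-3\gamma/2}\le\mu_3\le\mu_2,\qquad\mu_1\mu_3=o(\mu_2^2),\qquad\mu_1\mu_4=o(\mu_2\mu_3).$$

*Step 2: the minors.* For $r\in(0,1]$, the matrix $M(r)=\sum_lr^lM_l$ is within $\eta$ of a matrix of rank at most one. Its $2\times2$ minors are therefore $O(\eta\mu)$. They are also power series in $r$ whose coefficients have absolute sum $O(\mu^2)$. The Vandermonde argument of Lemma 3, applied to these series divided by $\mu^2$, shows that each fixed coefficient is at most $\mu\eta^{1-o(1)}=o(\mu\mu_3)$.

Using cross products of columns, write
$$[M,M']=(M_{\cdot j}\times M'_{\cdot j'}+M'_{\cdot j}\times M_{\cdot j'})_{j<j'}.$$
Then $[M,M]$ lists the minors of $M$, up to signs and a factor two. We have shown that
$$\sum_{i=1}^{l-1}[M_i,M_{l-i}]=o(\mu\mu_3),\qquad l=2,3,4,5.\tag{2.5}$$
Note that $[x\otimes y,x'\otimes y']=0$ exactly when $x,x'$ are parallel or $y,y'$ are parallel.

The case $l=4$ of (2.5) shows that $W_\infty^{(2)}$ has rank one, and hence so has $W_\infty$. By homogeneity, $2^iW_{ij}$ depends only on $i-j$. The four values of $\sigma$ therefore have a common limit $b$, and $b\in[\theta,1-\theta]$ because $n$ is good. With $a=1-b$ and $v_\alpha=(1,2^{-\alpha},4^{-\alpha})$, we get $W_\infty=v_a\otimes v_b$.

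*Step 3: contradiction.* If $\mu_1=O(\mu_2)$, the case $l=5$ of (2.5) gives $[v_{2a}\otimes v_{2b},v_{3a}\otimes v_{3b}]=0$. This is impossible since $a,b>0$.

Otherwise we may assume $\mu_2=o(\mu_1)$ and $M_1/\mu_1\to V\ne0$. The case $l=2$ shows that $V$ has rank one. The case $l=3$ shows that $V$ shares a factor with $v_{2a}\otimes v_{2b}$. After transposing if necessary, $V=x\otimes v_{2b}$. Homogeneity gives $V_{i+1,j+1}=V_{ij}/2$, so $x$ is a multiple of $v_{2a-1}$.

Now take the component $(j,j')=(0,1)$ of (2.5) for $l=4$, and form its inner product with column $0$ of $M_2$. The term $[M_2,M_2]$ disappears exactly. Dividing by $\mu_1\mu_2\mu_3$ and passing to the limit yields
$$\det(v_{2a},v_{2a-1},v_{3a})\,(2^{-3b}-2^{-2b})=0.$$
The first factor is a Vandermonde determinant with distinct nodes, and $b>0$. This is a contradiction. □

**Proof of Proposition 1** Condition (2.1) holds with $\beta=0$ and a fixed $m\ge1$. Define $\varrho(x-y)=R(s,t)/\sqrt{st}$, and define $\varrho'$ likewise from $R'$. Then $\varphi_j=p\varrho^j-p'\varrho'^j$. Since $R(s,t)\ge R(1,1)(s\wedge t)$,
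$$\delta_0e^{-|z|/2}\le\varrho(z)\le e^{-|z|/2},\qquad0\le\varrho'(z)\le e^{-|z|/2}.$$
In this proof, constants may depend on $m$, on $\delta_0$ and on the exponents introduced below.

Call $\alpha\in[0,1)$ *admissible* if there are $b\ge0$ and $C$ such that, for all pairs under consideration and all $z$,
$$|p-p'|+e^{-b|z|}|\varrho(z)-\varrho'(z)|\le B:=C\eta^\alpha.$$
The value $0$ is admissible. Let $\alpha$ be admissible and let $\alpha\le\alpha'<(1+\alpha)/2$. Then
$$|\varphi_j(z)|\le(j+1)Be^{-\kappa|z|},\qquad\kappa=(j-1)/2-b.$$
Apply Lemma 2 to $\varphi_j/((j+1)B)$, using (2.2) with $\omega=j/2$. Since $\omega/\kappa\to1$ as $j\to\infty$, for every $\gamma>0$ and all large $j$ we get
$$\varepsilon_j\le C_jB\,(\eta^{1-\gamma}/B)^{1/(2+\gamma)}.$$
Hence $\varepsilon_j+\varepsilon_{j+1}\le C\eta^{\alpha'}$ for some fixed $j$.

The identity $\varphi_{j+1}-\varrho'\varphi_j=p\varrho^j(\varrho-\varrho')$ then gives $|\varrho-\varrho'|(z)\le C\eta^{\alpha'}e^{j|z|/2}$. Evaluating $(p-p')\varrho^j=\varphi_j-p'(\varrho^j-\varrho'^j)$ at $z=0$ gives $|p-p'|\le C\eta^{\alpha'}$. So $\alpha'$ is admissible.

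By iteration, every $\alpha<1$ is admissible. Taking $z=\log\{\lambda/(1-\lambda)\}$ concludes the proof. □

## 2.4 Proofs of the lower bounds

We use the two-point method [Tsybakov, 2009, Chapter 2]. For two laws $P_0,P_1$ of a model, with Madograms $\nu_0,\nu_1$,
$$\mathfrak R_T\ge\tfrac12|\nu_0(\lambda)-\nu_1(\lambda)|\,\{1-\mathrm{TV}(P_0^{\otimes T},P_1^{\otimes T})\}.\tag{2.6}$$
Moreover, this total variation distance is at most $1/2$ when $\chi^2(P_0,P_1)\le1/(2T)$.

Fix $F,G$ and work in the coordinates $s=-\log F(X)$, $t=-\log G(Y)$. Let $\Pi$ be the law of two independent standard exponential variables. For smooth $R$, the sane law has density $\mathcal De^R$ with respect to $\Pi$, where $\mathcal D=(1-\partial_s)(1-\partial_t)$.

For $0<\delta\le1/4$, define
$$R(s,t)=\frac{\delta\,st}{\sqrt{(s+\delta^2t)(t+\delta^2s)}}.$$
This is the geometric mean of the concave functions $\delta st/(s+\delta^2t)$ and $\delta st/(t+\delta^2s)$, so it is concave. It is homogeneous and bounded by $\min(s,t,\delta\sqrt{st})$. By Lemma A.1, it comes from a Pickands function.

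Let $p_1=(1+p_0)/2$ and $\tau=p_0/p_1$. Let $\pi_0,\pi_1$ be the densities associated with $R$ and $\tau R$. Since $R(1-\lambda,\lambda)\ge\delta\lambda(1-\lambda)$, their Madograms differ by at least $c\delta$.

**Lemma 5.** *For small $\delta$, there are functions $g_2,g_3$, centered under the exponential law, and a probability density $w\ge1/2$ with respect to that law, such that*
$$p_0\pi_0-p_1\pi_1=p_0-p_1+g_2\otimes g_2+g_3\otimes g_3+E,$$
*where $\|g_j\|_\infty\le2\sqrt\delta$, $\|g_j\|_2\le C\delta^{j/2}$, and*
$$\int E^2\,d\Pi\le C\delta^6,\qquad\int\frac{E^2}{w\otimes w}\,d\Pi\le C\delta^8.$$

**Proof** The linear terms cancel, so
$$p_0\pi_0-p_1\pi_1=p_0-p_1+\sum_{j\ge2}\alpha_j\mathcal DR^j,\qquad\alpha_j=p_0(1-\tau^{j-1})/j!.$$
Put $a_j(s)=s^{j/2}-\frac j2s^{j/2-1}$. This function is centered, and $\mathcal D(st)^{j/2}=a_j\otimes a_j$. Put also $n(s)=\delta^2/(s+\delta^2)^2$.

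*The term $j=2$.* Direct computation gives
$$(1-\delta^4)R^2=\delta^2st-\delta^4\{f(s,t)+f(t,s)\},\qquad f(s,t)=\frac{st^2}{s+\delta^2t}.$$
Let $u=\delta^2t/(s+\delta^2t)\in[0,1]$ and $v=\delta^2t^2/(s+\delta^2t)^2\le(1+t)^2n(s)$. Then
$$f=t^2(1-u),\quad\partial_sf=tv,\quad\partial_tf=t(2-3u+u^2),\quad\partial_s\partial_tf=(3-2u)v.$$
Hence $|\mathcal Df|\le C(1+t)^3(1+n(s))$.

*The terms $j\ge3$.* Write $R=\delta\sqrt{st}\,\psi(z)$, where $z=\log(s/t)$ and
$$\psi(z)=(1+\delta^2e^z)^{-1/2}(1+\delta^2e^{-z})^{-1/2}.$$
The quantities $1-\psi$, $|(\log\psi)'|$ and $|(\log\psi)''|$ are all bounded by
$$1\wedge\delta^2(s/t+t/s)\le\delta(s+t)/\sqrt{st}.$$
For any smooth function $g$ of $z$,
$$\mathcal D\{(st)^{j/2}g\}=(st)^{j/2-1}(s-\tfrac j2-\partial_z)(t-\tfrac j2+\partial_z)g.$$
With $g=\psi^3-1$, we get
$$|\mathcal DR^3-\delta^3a_3\otimes a_3|\le C\delta^4(1+s)(1+t)(s+t).$$
With $g=\psi^j$, we get $|\mathcal DR^j|\le Cj^2(1+s)(1+t)R^j/(st)$. The terms $j\ge4$ therefore sum to at most $C\delta^4st(1+s)(1+t)e^{(s+t)/8}$.

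*The remainder.* After removing $\alpha_2\delta^2a_2\otimes a_2+\alpha_3\delta^3a_3\otimes a_3$, what is left of the series is bounded by
$$C\delta^4e^{(s+t)/4}\{1+n(s)+n(t)\}.$$
We have $\int_0^\infty n\,ds=1$ and $\int_0^\infty n^2ds=1/(3\delta^2)$. Both integral bounds follow, with $w=(1+n)/\int(1+n)e^{-s}ds$.

Finally, let $b_j$ be $a_j$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$ and recentered. Clipping acts only where $s\ge c\delta^{-1/3}$, so $\|a_j-b_j\|_2=O(\delta^2)$. Take $g_j=\sqrt{\alpha_j}\,\delta^{j/2}b_j$. This changes the remainder by $O(\delta^4)$ in $L^2(\Pi)$, which preserves both bounds. □

**Proof of the lower bounds in Theorems 1 and 2** Let $P_i$ have density $p_i\pi_i+q_i$, where $q_i\ge0$ has mass $1-p_i$. We choose $q_0,q_1$ as in the table, with
$$g=\Big(\frac1{1-p_1}-\frac1{1-p_0}\Big)^{-1/2}g_2,\qquad h_i=\frac{1-p_i+g}{\sqrt{1-p_i}},\qquad\bar w=\sqrt{1-p_1}\,w.$$

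| Model | $q_0$ | $q_1$ | Density of $P_0-P_1$ | $\chi^2$ |
|---|---|---|---|---|
| $\mathcal I_1$ | $1-p_0$ | $1-p_1$ | $g_2\otimes g_2+g_3\otimes g_3+E$ | $O(\delta^4)$ |
| $\mathcal I_2$ | $1-p_0-g_2\otimes g_2$ | $1-p_1$ | $g_3\otimes g_3+E$ | $O(\delta^6)$ |
| $\mathcal O_1$ | $h_0\otimes h_0$ | $h_1\otimes h_1$ | $g_3\otimes g_3+E$ | $O(\delta^6)$ |
| $\mathcal O_3$ | $\bar w\otimes\bar w+p_1-p_0-g_2\otimes g_2$ | $\bar w\otimes\bar w+g_3\otimes g_3$ | $E$ | $O(\delta^8)$ |

These laws belong to the stated models for small $\delta$. Indeed, if $|g_j|\le h$, then
$$h\otimes h\pm g_j\otimes g_j=\tfrac12(h+g_j)\otimes(h\pm g_j)+\tfrac12(h-g_j)\otimes(h\mp g_j)$$
is a sum of two nonnegative products. Since $g_j$ is centered, this sum has the same margins as $h\otimes h$.

The last column follows from Lemma 5, using $q_1\ge c$ in the first three rows and $q_1\ge c\,w\otimes w$ in the last. Take $\delta$ to be a small multiple of $T^{-1/4}$, $T^{-1/6}$, $T^{-1/6}$ and $T^{-1/8}$ respectively, and apply (2.6). The models increase with $k$ and $\mathcal O_1\subset\mathcal M$, so all the lower bounds follow. □

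## 2.5 Proof of the breakdown bound

**Proof of Theorem 3.2** We construct a fixed sane law $H\ne\Pi$ such that $H-\Pi$ is within $1/(4T)$ of a sum of few signed products.

*Step 1: an entire dependence function.* Let
$$h(z)=\prod_{n\ge1}\Big(\frac{\sin(z/n)}{z/n}\Big)^4.$$
This function is entire, nonnegative on $\mathbb R$, and $h(0)=1$. We have
$$|\sin\zeta/\zeta|\le\cosh(\operatorname{Im}\zeta)\min(1,1/|\operatorname{Re}\zeta|),\qquad\log\cosh u\le|u|\wedge u^2.$$
Using the factors with $n\le|x|/2$ to obtain decay, we get
$$|h(x+iv)|\le e^{-|x|}M(v),\qquad M(v)=\exp\{C(1+|v|)\log(2+|v|)\}.$$
For a small constant $\delta>0$, let
$$R(s,t)=\delta\int_{\mathbb R}\min(se^{u/2},te^{-u/2})\,h(u)\,du.$$
This function is concave, homogeneous, positive and at most $s\wedge t$. It thus defines a sane law $H$ whose Madogram at $\lambda$ differs from that of $\Pi$.

In the coordinates $x=\log s$, $y=\log t$, the function $R$ equals
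$$\rho(x,y)=\delta e^{(x+y)/2}\int_{\mathbb R}e^{-|u|/2}h(u-x+y)\,du.$$
This extends to an entire function of $z=x+iv$, with $|\rho(z,y)|\le4\delta M(v)e^{x\wedge y}$. The integral depends only on $z-y$, so Cauchy's estimate also controls the derivatives. After enlarging the constant in $M$, the functions $\rho$, $\partial_z\rho$, $\partial_y\rho$ and $\partial_z\partial_y\rho$ are all bounded by
$$\mu:=\delta M(v)e^{x\wedge y}.$$

The Lebesgue density of $H-\Pi$ in these coordinates is $g=\partial_x\partial_y\{e^{-e^x-e^y}(e^\rho-1)\}$. Its extension satisfies
$$|g(z,y)|\le C(1+e^x)(1+e^y)\,\mu(1+\mu)\exp(\mu-e^x\cos v-e^y).$$
We use this bound on two regions.

- If $|v|\le1$ and $\delta$ is small, then $\cos v>1/2$, $\mu\le e^x/4$ and $\mu\le C\delta e^{(x+y)/2}$.
- If $x\le0$ and $M(v)\le e^{-x/4}$, then $\mu\le1$ and $\mu\le\delta e^{x/4+y/2}$.

On both regions,
$$\int_{\mathbb R}|g(z,y)|\,dy\le C\delta\,\Gamma(x),\qquad\Gamma(x)=\exp(x/4-e^x/8).\tag{2.7}$$

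*Step 2: expansion into products.* For $l\ge l_0$, cut $[-2^{l+1},-2^l)$ into $C_1l$ equal intervals. Cut $[-2^{l_0},\infty)$ into unit intervals. Denote the centers by $x_i$ and the lengths by $d_i$.

Choose the integer $C_1$, and then $l_0$, large enough. Each disc $|z-x_i|\le d_i$ then lies in one of the two regions. For unit intervals this is immediate. On a disc of block $l$, we have $x\le-2^{l-1}$ and
$$\log M(v)\le C\Big(1+\frac{2^l}{C_1l}\Big)\log(2+2^l)\le2^{l-3}.$$

Let $\Gamma_i$ be the maximum of $\Gamma(\operatorname{Re}z)$ on the $i$-th disc. Cauchy's formula and (2.7) give, on the $i$-th interval,
$$g(x,y)=\sum_{n\ge0}\Big(\frac{x-x_i}{d_i}\Big)^nb_{i,n}(y),\qquad\|b_{i,n}\|_1\le C\delta\,\Gamma_i,$$
with real functions $b_{i,n}$. The term indexed by $(i,n)$ is a product of $L^1$ norm at most $C\delta\,d_i\Gamma_i2^{-n}$.

Block $l$ contributes at most $2^l\exp(-2^{l-3})$ to $\sum_id_i\Gamma_i$, and $\Gamma$ decays doubly exponentially at $+\infty$. So the norms of all the terms sum to at most $C\delta$.

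Keep the terms with $n\le C\log T$ whose interval meets $[-C\log T,\ \log(C\log T)]$. For $C$ large, the discarded terms have total norm at most $1/(4T)$. We keep $O((\log\log T)^2)$ intervals, and hence $O(\log T(\log\log T)^2)$ products.

*Step 3: two indistinguishable laws.* Split each factor of each retained product into its positive and negative parts. This gives
$$H-\Pi=N_+-N_-+E,\qquad\|E\|_1\le1/(4T).$$
Here $N_\pm$ are sums of $O(\log T(\log\log T)^2)$ nonnegative product measures, with total masses at most $C\delta$. Put
$$P_0=\frac{H+N_-}{1+\|N_-\|_1},\qquad P_1=\frac{\Pi+N_+}{1+\|N_+\|_1}.$$
Fix $\delta$ so that $1/(1+C\delta)\ge p_0$. Both laws then belong to $\mathcal O_k$, and their Madograms differ by a positive constant. Moreover $\|P_0-P_1\|_1\le2\|E\|_1$, so the $T$-fold products are within $1/4$ in total variation. Inequality (2.6) concludes the proof. □

# Conclusion

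A fixed fraction of corrupted observations does not prevent consistent estimation of the Madogram in the models considered here, provided it is made of $o(\log T)$ product clusters. For a fixed number of clusters, the worst-case price is a rate with exponent $1/4$, $1/6$ or $1/8$. Away from independence, the rate $T^{-1/2+o(1)}$ is recovered.

Some questions remain.

- For $\mathcal O_2$, our bounds only place the exponent between $1/8$ and $1/6$.
- The factors $T^{o(1)}$ and the exact order of the breakdown threshold are not determined.
- If the margins are unknown and also altered by the outliers, our lower bounds still apply, but we prove no upper bound without the auxiliary information of Remark 2.
- We give no efficient algorithm for the minimization in Definition 2.

# Appendix A. Study of the functions $R$ and $K_A$

**Lemma A.1.**

1. *The map $A\mapsto R$ is a bijection from $\mathcal A$ onto the concave functions on $(0,\infty)^2$ that are homogeneous of degree one and satisfy $0\le R\le s\wedge t$. Such a function is nondecreasing in each variable, and $R(s,t)/s$ is nonincreasing in $s$. The same holds with $s$ and $t$ exchanged.*
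2. *We have $0\le K_A\le x\wedge y$. For each $y$, the function $K_A(\cdot,y)$ is Lipschitz, and almost everywhere*
$$|\partial_xK_A|\le1\wedge\frac{2y}x,\qquad2\sqrt x\,|\partial_xK_A|\le3\sqrt{x\wedge y}.$$
*The same holds with $x$ and $y$ exchanged.*

**Proof** The function $R$ is the perspective of the concave function $1-A$, so it is concave. The inverse map is $A(\lambda)=1-R(1-\lambda,\lambda)$, and the bounds on $A$ and on $R$ are equivalent. A nonnegative concave function on a half-line is nondecreasing. Concavity together with $R(0+,t)=0$ gives the monotonicity of $R/s$.

For the second statement, $K_A\ge0$ because $R\ge0$. Also $xy+K_A$ is a copula, so $K_A\le x\wedge y$ and $K_A$ is Lipschitz. With $1-x=e^{-s}$ and $1-y=e^{-t}$,
$$\partial_xK_A=e^{R-t}\partial_sR-e^{-t}(e^R-1).$$
Since $R\le t$, the second term lies in $[0,y]$. The first lies in $[0,R/s]\subset[0,1\wedge(t/s)]$. We have $s\ge x$, and $t\le2y$ when $y\le1/2$. When $y>1/2$, we have $1\wedge(2y/x)=1$. This proves the first derivative bound. The second follows from $1\wedge u\le1\wedge\sqrt u$. □
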